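# Analytic Solution of Fully-observed Bayesian Matrix Factorization without the Variational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) matrix factorization has a global analytic solution when the observed matrix has no missing entry, while the Bayes posterior that it approximates is regarded as intractable. In this paper, we ask whether rigorous Bayesian estimation also has an analytic solution. We show that it does for three priors: the flat limit of the usual Gaussian priors (for an $L\times M$ matrix and rank $H$ with $M\ge L+H-1$), and two proper priors that allow every shape and rank. The Bayes estimator is a reweighted SVD whose weights are logarithmic derivatives of a Pfaffian of order at most $H+1$. The underlying integral over the real Grassmannian reduces, for a simple spectrum, to finitely many one-dimensional real integrals. From this we obtain a deterministic algorithm for the Bayes estimator and the marginal likelihood. Its running time is polynomial in the dimensions, the rank, the bit length of the data, and the number of correct digits.

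**Keywords:** matrix factorization, Bayesian PCA, variational Bayes, Pfaffian, hypergeometric function of a matrix argument

## 1. Introduction

*Matrix factorization* (MF) describes an observed matrix as a low-rank product plus noise. Its fully-observed version includes principal component analysis (PCA) and reduced rank regression. Bayesian inference in this model requires integration over both factors, and is usually carried out by the Laplace approximation (Minka, 2001), Markov chain Monte Carlo (Hoff, 2007), or the *variational Bayesian* (VB) approximation (Bishop, 1999).

Building on Nakajima and Sugiyama (2011), Nakajima et al. (2013) solved the non-convex VB problem analytically. Under the flat prior, their solution applies positive-part James-Stein shrinkage to each singular value. They take the intractability of the Bayes posterior as given, and display it only for a $1\times1$ matrix. However, the rotational symmetry behind their solution is present before any approximation is made. This raises the question of whether the approximation is needed for an analytic solution.

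The obstacle is an integral over real subspaces, which is a confluent hypergeometric function of a matrix argument. Such functions are known to arise in Bayesian matrix estimation (Matsuda and Komaki, 2015; Elvira et al., 2017). They are evaluated by summing a superpolynomial number of zonal polynomials (Koev and Edelman, 2006), by solving a differential system of exponential size (Hashiguchi et al., 2013), or by approximation (Butler and Wood, 2002). The closed-form marginal likelihood of Bouveyron et al. (2020) avoids the integral by marginalizing the parameters separately for each sample. For *complex* subspaces, the Harish-Chandra–Itzykson–Zuber determinant gives an efficient algorithm (Leake and Vishnoi, 2020), but that formula does not apply to real data.

In this paper, we solve the real case. Our contribution has two parts:

1. **Analytic form for every rank.** We express the Bayes estimator and the marginal likelihood by a Pfaffian (Theorem 2). We then show that the underlying integral is an explicit polynomial in one-dimensional integrals over the gaps of the spectrum (Theorem 3).

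2. **Polynomial-time computation.** We use the second formula to evaluate the solution to any accuracy in deterministic polynomial time (Theorem 4). No assumption is made on spectral gaps, and the cost depends on the signal-to-noise ratio only through its logarithm.

Theorem 2 is a short step from classical tools. Dual integral representations go back to Herz (1955) and Kaneko (1993), and the passage to a Pfaffian is due to de Bruijn (1955). The closest work is Wirtz et al. (2015), who used the Fourier argument of our Appendix B.1 for correlated Wishart matrices, and noted that square roots obstruct the standard methods in the real case. Pfaffian formulas are known for scalar matrix arguments (Gupta and Richards, 1985; Chiani, 2014) and for doubly degenerate spectra (Wirtz et al., 2017). For rank one, the contour integral is known (see Mo, 2012), and its alternating real form is of the type found by Smirnov (1936). To our knowledge, Theorems 3 and 4 are new for general rank.

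Section 2 formulates the problem, and Section 3 states the results. Section 4 applies them to multivariate analysis. Section 5 discusses special cases, the error of VB, and limitations, and Section 6 concludes. Proofs are given in the appendices.

## 2. Formulation

In this section, we describe the model (Section 2.1), the priors (Section 2.2), and the integral to be evaluated (Section 2.3).

### 2.1 Probabilistic Matrix Factorization

Let $V\in\mathbb R^{L\times M}$, $A\in\mathbb R^{M\times H}$, and $B\in\mathbb R^{L\times H}$, where $1\le H\le L\le M$. The likelihood is

$$p(V|A,B)=(2\pi\sigma^2)^{-LM/2}\exp\Big(-\frac{\|V-BA^\top\|_{\rm Fro}^2}{2\sigma^2}\Big),\tag{1}$$

where $\sigma^2$ is known. We write $p_0(V)$ for its value at $BA^\top=0$, $p(V)$ for the marginal likelihood, and $\langle\cdot\rangle$ for expectation. The *Bayes estimator* of $U=BA^\top$ is $\widehat U=\langle U\rangle_{p(A,B|V)}$. The SVD of the observation is

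$$V=\sum_{l=1}^L\gamma_l\,\boldsymbol\omega_{b_l}\boldsymbol\omega_{a_l}^\top,\qquad \gamma_1\ge\dots\ge\gamma_L\ge0 .$$

### 2.2 Priors

In Nakajima et al. (2013), the rows of $A$ and $B$ are independent centered Gaussian vectors with positive-definite diagonal covariances $C_A$ and $C_B$. We treat three versions of this prior.

- **Flat prior.** Put $C_AC_B=c^2C_0$ with $C_0$ fixed, and let $c\to\infty$. Here we assume $M\ge L+H-1$, which holds in all the experiments of Nakajima et al. (2013).
- **Orthonormal prior.** $A$ is uniform on $\{A^\top A=I_H\}$, and the entries of $B$ are independently $\mathcal N(0,c^2)$ for any $c>0$.
- **Hierarchical prior.** $C_A=I_H$, and $C_B$ is a full matrix with the conjugate hyperprior $\sigma^2C_B^{-1}\sim\mathcal W_H(\nu)$ for an integer $\nu\ge H$.

Here $\mathcal W_H(\nu)$ is the Wishart distribution with $\nu$ degrees of freedom and identity scale. The hierarchical prior integrates out the prior covariance, which empirical VB optimizes.

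### 2.3 The Grassmannian Integral

For $1\le H\le N$, let $P$ be the orthogonal projector onto a uniformly distributed $H$-dimensional subspace of $\mathbb R^N$. For $s\in\mathbb R^N$, define

$$Z(s)=Z_{N,H}(s)=\Big\langle\exp\sum_{l=1}^Ns_lP_{ll}\Big\rangle,\qquad m_l(s)=\frac{\partial\log Z}{\partial s_l}.\tag{2}$$

In the classical notation, $Z(s)={}_1F_1(H/2;N/2;\mathrm{diag}(s))$. This is the normalizing constant of the Bingham distribution on the real Grassmannian. We also put

$$\Gamma_H(a)=\pi^{H(H-1)/4}\prod_{j=0}^{H-1}\Gamma\Big(a-\frac j2\Big),\qquad \kappa=\frac{\Gamma_H(N/2)}{\pi^{H/2}\,\Gamma_H(H/2)} .$$

## 3. Theoretical Analysis

We first reduce Bayesian MF to Equation (2) (Section 3.1). We then derive the analytic solution (Section 3.2) and bound the cost of evaluating it (Section 3.3).

### 3.1 Reduction to the Grassmannian Integral

We attach the following constants to the priors:

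| Prior | $N$ | $\tau$ | $\zeta$ |
|---|---|---|---|
| Flat | $M$ | $1$ | not defined |
| Orthonormal | $M$ | $c^2/(c^2+\sigma^2)$ | $(1-\tau)^{LH/2}$ |
| Hierarchical | $L+M+\nu$ | $1$ | $\dfrac{\Gamma_H(\frac{L+\nu}2)\Gamma_H(\frac{M+\nu}2)}{\Gamma_H(\frac\nu2)\Gamma_H(\frac N2)}$ |

Let $s(V)=\frac{\tau}{2\sigma^2}(\gamma_1^2,\dots,\gamma_L^2,0,\dots,0)\in\mathbb R^N$. Apart from the flat limit, the following lemma is a standard conjugacy calculation (the proof is given in Appendix A):

**Lemma 1** *For each of the three priors,*

$$\widehat U=\sum_{l=1}^L\tau\,m_l(s(V))\,\gamma_l\,\boldsymbol\omega_{b_l}\boldsymbol\omega_{a_l}^\top .\tag{3}$$

*For the two proper priors, $p(V)=\zeta\,p_0(V)\,Z(s(V))$.*

*If $M\ge L+H+2$, the Bayes estimator for any finite $C_A,C_B$ differs from the flat-prior estimator, in spectral norm, by at most*

$$\gamma_1\,\frac{\big((L+2)\sigma^2+\gamma_1^2\big)\,\mathrm{tr}\big((C_AC_B)^{-1}\big)}{2(M-L-H-1)} .\tag{4}$$

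The function $Z$ determines the whole posterior of $U$. Indeed, Equation (1) shows that the posterior mean of $\exp\mathrm{tr}(\Xi^\top U)$ is $Z(s(V+\sigma^2\Xi))/Z(s(V))$ for every $\Xi\in\mathbb R^{L\times M}$.

### 3.2 Analytic Solution

Let

$$w(z)=e^z\prod_{l=1}^N(z-s_l)^{-1/2},$$

with the principal branch in each factor. Fix $x_0>\max_ls_l$. Let $\mathcal C$ be the path that arrives at $x_0$ along the ray $x_0+re^{-2\pi i/3}$, $r>0$, and leaves along $x_0+re^{2\pi i/3}$. We write $z\prec z'$ if $z$ precedes $z'$ on the path.

Define a skew-symmetric matrix $\Phi$ by

$$\Phi_{jk}=\iint_{z\prec z'}\big(z^{j-1}z'^{\,k-1}-z^{k-1}z'^{\,j-1}\big)\,w(z)w(z')\,dz\,dz'\qquad(1\le j,k\le H).$$

If $H$ is odd, add one row and column, with $\Phi_{j,H+1}=\int_{\mathcal C}z^{j-1}w(z)\,dz$. We have the following theorem (the proof is given in Appendix B):

**Theorem 2** *For every $s\in\mathbb R^N$,*

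$$Z(s)=\kappa\,2^{-H}\,i^{-H(H+1)/2}\,\mathrm{Pf}\,\Phi,\qquad m_l(s)=\frac12\,\mathrm{tr}\big(\Phi^{-1}\Phi^{(l)}\big).$$

*Here $\Phi^{(l)}$ is obtained from $\Phi$ by inserting the factor $\frac1{2(z-s_l)}+\frac1{2(z'-s_l)}$ into the double integrals and $\frac1{2(z-s_l)}$ into the single integrals.*

Lemma 1 and Theorem 2 give the analytic Bayes solution. They do not yet give an efficient algorithm. For sorted $s$, the terms of the Pfaffian have a priori exponential scale $e^{Hs_1}$, whereas $Z(s)\le e^{s_1+\dots+s_H}$. Direct quadrature may therefore lose a number of digits proportional to the signal-to-noise ratio.

The next formula separates the exponential scales. Suppose that $s_1>\dots>s_N$, put $s_{N+1}=-\infty$, and define a real $N\times H$ matrix $J$ by

$$J_{kj}=(-1)^{\lfloor k/2\rfloor+\lfloor j/2\rfloor}\int_{s_{k+1}}^{s_k}\frac{x^{H-j}\,e^x}{\prod_{l=1}^N|x-s_l|^{1/2}}\,dx .\tag{5}$$

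Let $\mathcal A$ be the set of sequences $\mathbf k=(k_1<\dots<k_H)$ in $\{1,\dots,N\}$ with $k_h\equiv h\pmod 2$ for all $h$. Let $J_{\mathbf k}$ consist of the rows of $J$ indexed by $\mathbf k$. Define a skew-symmetric matrix $Q(J)$ by

$$Q_{jj'}=\sum_{\substack{k<k'\\ k\text{ odd},\ k'\text{ even}}}\big(J_{kj}J_{k'j'}-J_{kj'}J_{k'j}\big)\qquad(1\le j,j'\le H).$$

If $H$ is odd, add one row and column, with $Q_{j,H+1}=\sum_{k\text{ odd}}J_{kj}$. The following theorem is also proved in Appendix B:

**Theorem 3** *If $s_1>\dots>s_N$, then*

$$Z(s)=\kappa\sum_{\mathbf k\in\mathcal A}\det J_{\mathbf k}=\kappa\,\mathrm{Pf}\,Q(J).\tag{6}$$

Thus an integral of dimension $H(N-H)$ is a polynomial in $NH$ one-dimensional integrals. Repeated entries, such as the zeros in $s(V)$, are covered by continuity or by Theorem 2.

### 3.3 Polynomial-time Computation

Each row of $J$ carries a single exponential scale $e^{s_k}$. The sum in Equation (6) shows that extreme scales can be clipped with negligible error, and the Pfaffian evaluates the clipped sum quickly. This leads to our main theorem (the proof is given in Appendix C):

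**Theorem 4** *There is a deterministic algorithm that, given $H\le N$, $s\in\mathbb Q^N$, and a positive integer $q$, returns $\log Z(s)$ and all $m_l(s)$ with absolute error at most $2^{-q}$. It uses a number of bit operations polynomial in $N$, $q$, and the bit length of the input.*

*For rational data and hyperparameters, the same holds for every entry of $\widehat U$ under each of the three priors, and for $\log p(V)$ under the two proper priors.*

The degree of the polynomial does not depend on $H$.

## 4. Application to Multivariate Analysis

In this section, we give two consequences of Theorem 4.

### 4.1 Dimensionality Selection

Under either proper prior, the Bayes factor of rank $H$ against pure noise is $\zeta Z_{N,H}(s(V))$. Applying Theorem 4 for $H=1,\dots,L$ gives the following:

**Corollary 1** *For Bayesian PCA with the orthonormal or hierarchical prior, and any rational prior probabilities on $H\in\{0,\dots,L\}$, the posterior of $H$ and the model-averaged Bayes estimator are computable to any accuracy in polynomial time.*

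This also covers reduced rank regression with whitened inputs and known noise variance. Its likelihood is Equation (1) times a factor free of $A$ and $B$ (Nakajima et al., 2013, Section 4.2).

### 4.2 The Largest Principal Component

Let $X$ have $n\ge L$ independent $\mathcal N_L(\mathbf 0,\Sigma)$ columns, and let $\lambda_1,\dots,\lambda_L>0$ be the eigenvalues of $\Sigma$. For $x>0$, a classical formula (Muirhead, 1982, Section 9.7) reads

$$\Pr\big(\lambda_{\max}(XX^\top)\le x\big)=\frac{\Gamma_L(\frac{L+1}2)}{\Gamma_L(\frac{n+L+1}2)}\prod_{l=1}^L\Big(\frac{x}{2\lambda_l}\Big)^{n/2}Z_{n+L+1,\,n}\Big(\frac{-x}{2\lambda_1},\dots,\frac{-x}{2\lambda_L},0,\dots,0\Big).$$

**Corollary 2** *For rational $x$ and $\lambda_l$, this probability is computable with relative error $2^{-q}$ in time polynomial in $L$, $n$, $q$, and the input length.*

For comparison, Hashiguchi et al. (2013) use a differential system of size $2^L$, and Chiani (2014) requires $\Sigma\propto I_L$.

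## 5. Discussion

We first check Theorem 3 in special cases (Section 5.1). We then evaluate the error of VB (Section 5.2) and describe what remains open (Section 5.3).

### 5.1 Special Cases

Below, $I_0,I_1,K_0,K_1$ denote modified Bessel functions.

For $N=2$, $H=1$, and $s=(t,0)$, Equation (6) gives

$$Z=\frac1\pi\int_0^t\frac{e^x\,dx}{\sqrt{x(t-x)}}=e^{t/2}I_0(t/2),$$

which agrees with averaging $e^{t\cos^2\theta}$ over the circle.

For $N=H=2$ and $s=(t,-t)$, the projector is the identity, so $Z$ must equal one. Equation (6) gives $Z=t\,\big(I_1(t)K_0(t)+I_0(t)K_1(t)\big)$, which equals one by the Wronskian identity.

### 5.2 Exact Error of the VB Approximation

Under the flat prior, VB multiplies $\gamma_h$ by $\max\{0,1-M\sigma^2/\gamma_h^2\}$ for $h\le H$ (Nakajima et al., 2013, Corollary 1). This weight is $\varphi'(s_h)$, where

$$\varphi(t)=\begin{cases}t-\frac M2-\frac M2\log\frac{2t}M&\text{if }t>M/2,\\0&\text{otherwise.}\end{cases}$$

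The Kullback-Leibler (KL) distance left by VB can now be evaluated exactly (the proof is given in Appendix D):

**Corollary 3** *Let $C_A=I_H$, $p(B)\propto1$, $M\ge L+H$, and $s=s(V)$. The minimum KL distance from a product distribution $r_A(A)r_B(B)$ to the Bayes posterior is*

$$\log Z_{M,H}(s)-\sum_{h=1}^H\varphi(s_h)+\log\frac{\Gamma_H(\frac{M-L}2)}{\Gamma_H(\frac M2)}+\frac H2\Big(M\log\frac M2-(M-L)\log\frac{M-L}2-L\Big).$$

*In particular, it is computable in polynomial time.*

For distinct singular values, the derivative of this expression in $s_l$ is the Bayes weight minus the VB weight. The Bayes weights are means of $P_{ll}$ under a positive density, so they lie strictly between zero and one. In particular, no component is pruned.

### 5.3 Limitations and Extensions

We have not obtained an exact formula when both factors have Gaussian priors with fixed finite variances. That case is covered only up to the error (4). The flat limit for $M<L+H-1$ is also not covered, although the two proper priors apply to every shape.

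Theorem 4 is a worst-case complexity result based on multiple-precision arithmetic. We have not optimized its exponent, and we report no numerical experiments. The analytic VB solution remains much cheaper, and a stable floating-point version of Equation (6) would be useful.

## 6. Conclusion

For flat, orthonormal, and conjugate hierarchical priors, fully-observed Bayesian MF can be solved without an independence constraint. The Bayes estimator is a reweighted SVD determined by one Pfaffian, and it is computable in polynomial time for every rank. The same formula gives exact Bayesian dimensionality selection under the proper priors and the exact error of VB under the flat prior.

## Appendix A. Proof of Lemma 1

### A.1 Orthonormal and Flat Priors

For Gaussian priors, rescaling the columns allows us to assume $C_A=I_H$ and $C_B=C$, where $C$ is the original product $C_AC_B$. Write $A=\Theta G^{1/2}$. Then $\Theta$ is a uniform orthonormal frame, independent of $G\sim\mathcal W_H(M)$. The orthonormal prior corresponds to $G=I_H$ and $C=c^2I_H$. Put

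$$D=\sigma^{-2}G^{1/2}CG^{1/2},\qquad Y=D(I_H+D)^{-1},\qquad S=V^\top V/(2\sigma^2).$$

Given $A$, the rows of $V$ are independent Gaussian vectors with covariance $\sigma^2(I_M+\Theta D\Theta^\top)$. Hence

$$p(V|A)=p_0(V)\det(I_H+D)^{-L/2}\,e^{\mathrm{tr}(S\Theta Y\Theta^\top)},\qquad\langle U\rangle_{p(B|A,V)}=V\Theta Y\Theta^\top.\tag{7}$$

For the orthonormal prior, $Y=\tau I_H$, and averaging over $P=\Theta\Theta^\top$ gives the stated $p(V)$. In an eigenbasis of $S$, the posterior of $P$ is invariant under sign changes of the coordinates. Its mean is therefore diagonal, with entries $m_l$. This proves Equation (3).

For the flat prior, reweight the law of $G$ by $\det(I_H+D)^{-L/2}$. The remaining functions in Equation (7) are continuous on the compact set $0\preceq Y\preceq I_H$. It therefore suffices to show that $Y\to I_H$ in probability under the reweighted law.

Put $\epsilon=\sigma^2/c^2$ and $\theta=(M-L-H+1)/2\ge0$. The weight is proportional to $\det(G+\epsilon C_0^{-1})^{-L/2}$. This is within constant factors of $\det(G+\epsilon I_H)^{-L/2}$, uniformly in $G$ and $\epsilon$. With the latter weight, the eigenvalues $g_1>\dots>g_H$ of $G$ have unnormalized density

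$$\prod_hg_h^{\theta-1}\Big(\frac{g_h}{g_h+\epsilon}\Big)^{L/2}e^{-g_h/2}\prod_{h<h'}(g_h-g_{h'}).$$

The last product is at most $\prod_hg_h^{H-h}$. For fixed $R$, the event $g_H\le R\epsilon$ thus has mass at most

$$\prod_{h<H}\int_0^\infty g^{\theta-1+H-h}e^{-g/2}dg\ \cdot\ \epsilon^{-L/2}\int_0^{R\epsilon}g^{\theta-1+L/2}dg=O(\epsilon^\theta).$$

As $\epsilon\downarrow0$, the total mass increases to a positive limit, which is infinite if $\theta=0$. In either case, the probability of the event tends to zero. The smallest eigenvalue of $D$ is at least a constant times $g_H/\epsilon$, so $Y\to I_H$ in probability.

### A.2 The Error Bound

Let $M\ge L+H+2$. Let $\rho$ be the law under which $G\sim\mathcal W_H(M-L)$ and, independently, $\Theta$ has density proportional to $e^{\mathrm{tr}(S\Theta\Theta^\top)}$. By Equation (7), the posterior for finite $C$ is $\rho$ reweighted by

$$\omega=(\det Y)^{L/2}e^{-\mathrm{tr}(\Theta^\top S\Theta(I_H-Y))}\in(0,1].$$

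With $s_1=\gamma_1^2/(2\sigma^2)$, we have $-\log\omega\le(L/2+s_1)\,\mathrm{tr}\,D^{-1}$. The inverse Wishart mean gives

$$\delta:=\langle\mathrm{tr}\,D^{-1}\rangle_\rho=\frac{\sigma^2\,\mathrm{tr}\,C^{-1}}{M-L-H-1}.$$

The total variation distance between the two laws is at most $\langle1-\omega\rangle_\rho\le(L/2+s_1)\delta$. Also, $0\preceq Y\preceq I_H$ and $I_H-Y\preceq D^{-1}$. The posterior mean of $\Theta Y\Theta^\top$ is therefore within $(L/2+s_1+1)\delta$ of $\langle\Theta\Theta^\top\rangle_\rho$ in spectral norm. Multiplying by $V$ gives the bound (4).

### A.3 Hierarchical Prior

By scaling, let $\sigma=1$. The prior of $B$ is the law of $X_1(X_2^\top X_2)^{-1/2}$, where $X_1\in\mathbb R^{L\times H}$ and $X_2\in\mathbb R^{\nu\times H}$ are independent standard Gaussian matrices. Its density is

$$t_\nu(B)=\frac{\Gamma_H(\frac{L+\nu}2)}{\pi^{LH/2}\,\Gamma_H(\frac\nu2)}\det(I_H+B^\top B)^{-(L+\nu)/2}.$$

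Put $\Pi=B(I_H+B^\top B)^{-1}B^\top$. Integrating out $A$ gives

$$p(V|B)\,t_\nu(B)=\zeta\,p_0(V)\,e^{\mathrm{tr}(VV^\top\Pi)/2}\,t_{\nu+M}(B),\qquad\langle U\rangle_{p(A|B,V)}=\Pi V.$$

Under $t_{\nu+M}$, the matrix $X_2$ has $N-L$ rows, and $\Pi=X_1(X_1^\top X_1+X_2^\top X_2)^{-1}X_1^\top$. This is the leading $L\times L$ block of a uniform rank-$H$ projector in $\mathbb R^N$. Both claims now follow as in Appendix A.1. ■

## Appendix B. Proof of Theorem 2 and Theorem 3

We use two classical identities.

**Proposition 5** *(de Bruijn, 1955) For integrable functions $f_1,\dots,f_H$ on $\mathbb R$,*

$$\int_{t_1<\dots<t_H}\det[f_j(t_h)]\,dt=\mathrm{Pf}\Big[\iint_{t<t'}\big(f_j(t)f_k(t')-f_k(t)f_j(t')\big)\,dt\,dt'\Big]_{j,k}.$$

*For odd $H$, the skew-symmetric matrix is bordered by a last column with entries $\int f_j$.*

**Proposition 6** *(Ishikawa and Wakayama, 1995) For even $H$, any $N\times H$ matrix $J$, and any skew-symmetric $N\times N$ matrix $E$,*

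$$\mathrm{Pf}(J^\top EJ)=\sum_{k_1<\dots<k_H}\mathrm{Pf}(E_{\mathbf k,\mathbf k})\det J_{\mathbf k}.$$

For a path $\mathcal P$ and a function $v$, define

$$\mathcal I(\mathcal P,v)=\int_{z_1\prec\dots\prec z_H}\ \prod_{h<h'}(z_{h'}-z_h)\prod_hv(z_h)\,dz_h .$$

The following two facts justify deforming the path.

(a) For finite paths in a simply connected domain where $v$ is holomorphic, $\mathcal I$ depends only on the endpoints. Indeed, after expanding the product into monomials, each term is obtained by taking $H$ successive primitives.

(b) Put $\mu(\mathcal P)=\int_{\mathcal P}(1+|z|)^{H-1}|v(z)|\,|dz|$. Deleting a portion $\mathcal P'$ of the path changes $\mathcal I$ by at most $H\mu(\mathcal P')\mu(\mathcal P)^{H-1}$. This follows from $|z-z'|\le(1+|z|)(1+|z'|)$.

### B.1 Proof of Theorem 2

Put $S=\mathrm{diag}(s)$, and consider the finite measure $e^{-\mathrm{tr}(X^\top(x_0I_N-S)X)}dX$ on $\mathbb R^{N\times H}$. By the polar decomposition $X=\Theta W^{1/2}$ (Muirhead, 1982, Section 2.1), its image under $X\mapsto W=X^\top X$ has density

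$$f(W)=\frac{\pi^{NH/2}}{\Gamma_H(N/2)}(\det W)^{(N-H-1)/2}\big\langle e^{-\mathrm{tr}(W\Theta^\top(x_0I_N-S)\Theta)}\big\rangle$$

on positive-definite matrices, where $\Theta$ is a uniform frame. Thus $f$ is integrable and continuous at $I_H$, with

$$f(I_H)=\pi^{NH/2}e^{-Hx_0}Z(s)/\Gamma_H(N/2).$$

For a symmetric matrix $T$ with eigenvalues $t_h$, Gaussian integration in $X$ gives

$$\widehat f(T)=\int e^{-i\,\mathrm{tr}(TW)}f(W)\,dW=\pi^{NH/2}\prod_{h,l}(x_0+it_h-s_l)^{-1/2}.$$

Fourier inversion with a Gaussian convergence factor is valid at continuity points of an integrable function, so

$$f(I_H)=\lim_{\epsilon\downarrow0}\frac{2^{H(H-1)/2}}{(2\pi)^{H(H+1)/2}}\int e^{i\,\mathrm{tr}\,T-\epsilon\,\mathrm{tr}\,T^2}\,\widehat f(T)\,dT .$$

The power of two accounts for the off-diagonal terms of $\mathrm{tr}(TW)$. The integrand depends only on the eigenvalues. We may therefore replace $dT$ by

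$$\frac{\pi^{H^2/2}}{\Gamma_H(H/2)}\prod_{h<h'}(t_{h'}-t_h)\,dt,\qquad t_1<\dots<t_H$$

(Muirhead, 1982, Theorem 3.2.17). Substituting $z_h=x_0+it_h$ yields

$$Z(s)=\kappa\,2^{-H}i^{-H(H+1)/2}\lim_{\epsilon\downarrow0}\mathcal I\big(x_0+i\mathbb R,\ e^{\epsilon(z-x_0)^2}w\big).$$

On the arcs of radius $R$ about $x_0$ between the vertical line and $\mathcal C$, the convergence factor has modulus at most $e^{-\epsilon R^2/2}$. By (a) and (b), we may replace the line by $\mathcal C$. On $\mathcal C$, that factor has modulus at most one and $w$ decays exponentially. Dominated convergence gives

$$Z(s)=\kappa\,2^{-H}i^{-H(H+1)/2}\,\mathcal I(\mathcal C,w).\tag{8}$$

Since $\prod_{h<h'}(z_{h'}-z_h)=\det[z_h^{j-1}]$, Proposition 5 applied to a parametrization of $\mathcal C$ shows that $\mathcal I(\mathcal C,w)=\mathrm{Pf}\,\Phi$.

The matrix $\Phi$ is invertible because $Z>0$. Differentiating under the integrals gives $\partial\Phi/\partial s_l=\Phi^{(l)}$. The formula for $m_l$ then follows from $(\mathrm{Pf}\,\Phi)^2=\det\Phi$. ■

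### B.2 Proof of Theorem 3

On the arcs of radius $R$ about $x_0$ between $\mathcal C$ and the negative real direction, $|e^z|\le e^{x_0-R/2}$. By (a) and (b), we may replace $\mathcal C$ in Equation (8) by the path

$$-\infty-i\delta\ \to\ x_0-i\delta\ \to\ x_0+i\delta\ \to\ -\infty+i\delta .$$

Let $\delta\downarrow0$. The vertical piece is negligible by (b). On the horizontal pieces, $|w(x\pm i\delta)|\le|w(x)|$. Since the $s_l$ are distinct, $|w|$ times any polynomial is integrable on $(-\infty,x_0)$, and dominated convergence applies.

For $s_{k+1}<x<s_k$, where $s_0=x_0$, the limit of $w$ is $i^k|w(x)|$ from below and $(-i)^k|w(x)|$ from above.

Fix real points $x_1>\dots>x_H$ with $x_h\in(s_{k_h+1},s_{k_h})$. We sum over the $2^H$ ways of assigning them to the lower or upper side. For $h'<h$, the point $x_{h'}$ comes later on the path than $x_h$ exactly when $x_h$ is on the lower side. The Vandermonde product in path order is therefore

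$$\prod_{h'<h}(x_{h'}-x_h)\prod_{h\text{ on the upper side}}(-1)^{h-1}.$$

Each upper point contributes one further minus sign, because the upper side is traversed leftwards. The sum over sides thus factorizes over the points, and $x_h$ contributes

$$i^{k_h}+(-1)^h(-i)^{k_h}=\begin{cases}2\,i^{k_h}&\text{if }k_h\equiv h\pmod2,\\0&\text{otherwise.}\end{cases}$$

Since $0\le k_1\le\dots\le k_H\le N$, the surviving sequences are exactly those in $\mathcal A$. In particular, all configurations with two points in one gap cancel. Equation (8) becomes

$$Z(s)=\kappa\sum_{\mathbf k\in\mathcal A}(-1)^{\sum_h(k_h-h)/2}\int_{\prod_h(s_{k_h+1},\,s_{k_h})}\det[x_h^{H-j}]\prod_h|w(x_h)|\,dx_h .$$

The domain is a product of intervals, so we can integrate the determinant row by row. For $k\equiv h\pmod 2$, we have $(k-h)/2=\lfloor k/2\rfloor-\lfloor h/2\rfloor$, which accounts for the signs in Equation (5). This proves the first equality in Equation (6). The second is the following lemma. ■

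**Lemma 7** *For every $N\times H$ matrix $J$, $\sum_{\mathbf k\in\mathcal A}\det J_{\mathbf k}=\mathrm{Pf}\,Q(J)$.*

*Proof.* A skew-symmetric matrix of even order with entries $u_av_b$ for $a<b$ has Pfaffian $u_1v_2u_3v_4\cdots$. To see this, expand along the first row and use induction. The terms from columns $2j-1$ and $2j$ cancel for each $j\ge2$, leaving the term from column two.

For even $H$, let $u_k$ and $v_k$ be the indicators that $k$ is odd and even, respectively. Put $E_{kk'}=u_kv_{k'}$ for $k<k'$. Then $Q(J)=J^\top EJ$, and $\mathrm{Pf}(E_{\mathbf k,\mathbf k})$ is the indicator of $\mathbf k\in\mathcal A$. Proposition 6 proves the claim.

For odd $H$, append a zero row if needed to make the number of rows odd. Then apply the even case to the block-diagonal matrix $\mathrm{diag}(J,1)$. ■

## Appendix C. Proof of Theorem 4

Below, "poly" denotes a computable bound that is polynomial in $N$, $q$, and the input length.

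### C.1 Separating the Spectrum

Since $P_{ll}\ge0$ and $\mathrm{tr}\,P=H$,

$$|\log Z(s)-\log Z(s')|\le H\|s-s'\|_\infty,\qquad Z(s+t\mathbf 1)=e^{Ht}Z(s).\tag{9}$$

Sort $s$ in non-increasing order, and subtract $2^{-q-2}\,l/(HN)$ from $s_l$. This changes $\log Z$ by at most $2^{-q-2}$. After a common shift, we may assume that

$$s_H=0,\qquad|s_l|\le2^b,\qquad s_l-s_{l+1}\ge2^{-b}$$

for a positive integer $b\le\mathrm{poly}$. Put $\Lambda=s_1+\dots+s_H$ and $X=e^{-\Lambda}Z(s)/\kappa$. The number $\Lambda$ is rational, and $\kappa$ is an explicit product of gamma values at integers and half-integers. It remains to compute $X$ with small relative error.

### C.2 A Lower Bound

Let $r=2^{-b}/N$. Divide $[-1,1]^{N\times N}$ into $(2N/r)^{N^2}$ cubes of Frobenius diameter $r$. One of them contains $P$ with probability at least $(2N/r)^{-N^2}$. By rotational invariance, the ball of radius $r$ about any rank-$H$ projector has at least this probability.

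On the ball about the projector onto the first $H$ coordinates, $\sum_ls_lP_{ll}\ge\Lambda-1$. Hence

$$X\ge e^{-1}\kappa^{-1}(2N/r)^{-N^2}\ge2^{-\mathrm{poly}}.\tag{10}$$

### C.3 The One-dimensional Integrals

Put $T_{kj}=e^{-s_k}J_{kj}$ and $\ell=s_k-s_{k+1}$. Up to sign, $T_{kj}=\int_0^\ell f(y)\,dy$, where

$$f(y)=(s_k-y)^{H-j}e^{-y}\prod_l|s_k-s_l-y|^{-1/2}.$$

The bounds on the entries and gaps of $s$ give

$$|f(y)|\le2^{2bN}e^{-y}\times\begin{cases}\big(y(\ell-y)\big)^{-1/2}&\text{if }k<N,\\(1+y)^Ny^{-1/2}&\text{if }k=N.\end{cases}$$

Therefore $|T_{kj}|\le2^{\mathrm{poly}}$. For an integer $R\ge b+2$, discard the region $y>R$ and the points within $2^{-R}$ of an endpoint. This changes the integral by at most $2^{\mathrm{poly}-R/2}$.

Divide the remaining interval into $O(R)$ rational segments $[y_0-\rho,y_0+\rho]$, with $\rho\le1$ and $4\rho\le\min(y_0,\ell-y_0)$. This is achieved by lengths that grow geometrically away from the endpoints until they reach a constant size.

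On the disc $|y-y_0|\le2\rho$, the function $f$ extends holomorphically, and its singularities are at distance at least $2^{-R-1}$. Its modulus there is at most

$$e^2(2^b+R+2)^N\,2^{(R+1)N/2}.$$

By Cauchy's estimate, the Taylor polynomial of degree $n$ approximates $f$ on the segment to within $2^{-n}$ times this bound.

The Taylor series is the constant $e^{-y_0}\prod_l|s_k-s_l-y_0|^{-1/2}$ times a product of $N+2$ power series with explicit rational coefficients. We compute the truncated product exactly and integrate it term by term. Consequently, any polynomial number of binary digits of $T_{kj}$ can be computed in polynomial time.

### C.4 Clipping the Exponential Scales

Let $\Delta(\mathbf k)$ be the symmetric difference of $\mathbf k$ and $\{1,\dots,H\}$. Since $s_l\ge0$ for $l\le H$ and $s_l<0$ for $l>H$, Theorem 3 gives

$$X=\sum_{\mathbf k\in\mathcal A}\exp\Big(-\sum_{l\in\Delta(\mathbf k)}|s_l|\Big)\det T_{\mathbf k}.\tag{11}$$

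For a positive integer $\beta$, put $\bar s_l=\max\{-\beta,\min\{\beta,s_l\}\}$. Define $\bar X$ by replacing $s_l$ with $\bar s_l$ in the exponentials of Equation (11), *keeping $T$ unchanged*. Each exponential either stays the same, or is at most $e^{-\beta}$ both before and after the replacement. Thus

$$|X-\bar X|\le2^NH!\,\max_{k,j}|T_{kj}|^H\,e^{-\beta}\le2^{\mathrm{poly}}e^{-\beta}.$$

By Inequality (10), some $\beta\le\mathrm{poly}$ makes this at most $2^{-q-3}X$. In particular, $\bar X>0$.

Put $\bar J_{kj}=e^{\bar s_k}T_{kj}$ and $\bar\Lambda=\bar s_1+\dots+\bar s_H\ge0$. Lemma 7 holds for arbitrary matrices, so

$$\bar X=e^{-\bar\Lambda}\,\mathrm{Pf}\,Q(\bar J)=e^{-\bar\Lambda}\sqrt{\det Q(\bar J)}.$$

The entries of $\bar J$ have modulus at most $2^{\mathrm{poly}}$. The determinant is a polynomial in them of degree $2H$, whose coefficients have absolute sum at most $2^{\mathrm{poly}}$. Its value is at least $\bar X^2\ge2^{-\mathrm{poly}}$. Polynomially many digits of $\bar J$ therefore determine it with relative error $2^{-q-3}$.

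Appendix C.3 supplies those digits, and the determinant of a rational matrix is computable exactly in polynomial time. We return $\Lambda+\log\kappa+\log\bar X$, corrected for the common shift. The total error is less than $2^{-q}$.

### C.5 Derivatives

The second derivative $\partial^2\log Z/\partial s_l^2$ is a variance of $P_{ll}$, and so lies in $[0,1]$. A difference quotient with step $2^{-q-1}$, computed from values of accuracy $2^{-2q-4}$, gives $m_l$ to within $2^{-q}$.

For rational $V$, the eigenvalues of $VV^\top$ can be approximated in polynomial time. By Equation (9), so can $\psi(V)=\log Z(s(V))$, and hence $\log p(V)$.

Finally, the representations in Appendix A show that $\widehat U=\sigma^2\nabla\psi$ and

$$0\le\frac{\partial^2\psi}{\partial V_{lm}^2}\le\sigma^{-2}+\sigma^{-4}\|V\|_{\rm Fro}^2.$$

Difference quotients with step $2^{-\mathrm{poly}}$ therefore give every entry of $\widehat U$. ■

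## Appendix D. Proof of Corollary 3

By scaling, let $\sigma=1$, and take the prior density of $B$ to be one. Integrating first over $B$ and then over $A=\Theta G^{1/2}$ gives

$$p(V)=p_0(V)\,\pi^{LH/2}\,\frac{\Gamma_H(\frac{M-L}2)}{\Gamma_H(\frac M2)}\,Z_{M,H}(s).\tag{12}$$

The KL distance is $F+\log p(V)$, where $F$ is the VB free energy. Let $\widehat A=\langle A\rangle_{r_A}$, $\widehat G=\langle A^\top A\rangle_{r_A}$, and $R=\widehat A\widehat G^{-1/2}$.

Minimization over $r_B$ is a Gaussian integral. For fixed $\widehat A$ and $\widehat G$, the entropy of $r_A$ is maximized by independent Gaussian rows with covariance $(\widehat G-\widehat A^\top\widehat A)/M$. After these two steps,

$$\begin{aligned}2F={}&-2\log p_0(V)-LH\log2\pi+MH(\log M-1)\\&+\big[\mathrm{tr}\,\widehat G-(M-L)\log\det\widehat G\big]-\big[\|VR\|_{\rm Fro}^2+M\log\det(I_H-R^\top R)\big].\end{aligned}$$

The matrices $\widehat G\succ0$ and $R$ with $R^\top R\prec I_H$ vary independently. The first bracket is minimized at $\widehat G=(M-L)I_H$.

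Let $\rho_1\ge\dots\ge\rho_H$ be the singular values of $R$. By von Neumann's trace inequality, the second bracket is at most $\sum_h\{\gamma_h^2\rho_h^2+M\log(1-\rho_h^2)\}$, with equality for aligned singular vectors. Its maximum is $2\sum_h\varphi(s_h)$, attained when $\rho_h^2$ is the James-Stein weight $\varphi'(s_h)$. Adding the logarithm of Equation (12) to the minimum of $F$ proves the formula. ■
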